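# AN ELEMENTARY PROOF OF WOODROOFE'S THEOREM ON THE MAXIMUM DEVIATION OF THE SAMPLE DENSITY

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose that a density $f$ is estimated from a random sample $X_1,\dots,X_n$ by

$$f_n(x)=(\tau/n)\sum_{i=1}^n G(x,\tau(x-X_i)),\tag{1.1}$$

where $\tau=\tau(n)\to\infty$. Write $G_x=G(x,\cdot)$, let $\|\cdot\|_p$ be the Lebesgue $L_p$ norm, and put

$$M_n=\max_{|x|\le1}\ (n/\tau)^{1/2}\,\frac{|f_n(x)-f(x)|}{\|G_x\|_2\,f(x)^{1/2}}.$$

The main theorem of Woodroofe ([10], Theorem 3.1) asserts that

$$M_n/(2\log\tau)^{1/2}\to1\quad\text{in probability}\tag{1.2}$$

under conditions recalled in Section 2. In brief, $f$ is bounded, and is positive and Hölder continuous near $[-1,1]$; $G$ is a bounded, Hölder continuous probability kernel with a first moment condition; and $\tau$ lies between suitable powers of $n$. We give a short proof of (1.2) with no added hypothesis. The proof shows at no extra cost that $M_n-(2\log\tau)^{1/2}$ is bounded in probability.

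The proof in [10] rests on a multivariate large deviation theorem, which in turn requires a rate in the multivariate central limit theorem, and on a dyadic chaining argument. For kernels not depending on $x$, and under other conditions, Bickel and Rosenblatt [2] found a limiting distribution by Gaussian approximation, and Stute [8] deduced an almost sure limit from the oscillation theory of the empirical process. The now standard treatment is that of Einmahl and Mason [5] and Giné and Guillou [6]; see also [9]. Its upper bound combines Bernstein's inequality, Talagrand's inequality, and a moment bound for Vapnik–Červonenkis classes. Its lower bound uses Poissonization and a lower estimate for tail probabilities. These papers reach conclusions, such as almost sure convergence, which we do not attempt; nor do we treat the other theorems of [10].

None of those tools is used here. A second order Taylor expansion gives the joint moment generating function of the estimate at two points, and both halves of (1.2) then follow from the inequalities of Markov and Schwarz. The chief saving is in the lower bound. Instead of counting the points at which the deviation is large, we add up exponential weights attached to them. The mixed moments of the weights are bounded by values of the moment generating function, so no tail asymptotics are needed, in one dimension or in two. Nor is there any need to create independence, by Poissonizing the sample or by cutting off the kernel.

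The devices themselves are borrowed. Exponential weighting is the method of Cramér [3], and appears in [10] in the proof of the large deviation theorem. Truncating a sum of likelihood ratios before taking its second moment is familiar from minimax testing ([7], [4]), and our use of it is close to Berestycki's [1] for Gaussian multiplicative chaos. The upper bound is the usual chaining, stopped after two steps. Our contribution is the observation that, so arranged, the whole theorem reduces to one expansion.

Section 2 lists the hypotheses and the estimates to be used, and Section 3 proves the theorem. The expansion is carried out in Section 4.

**2. Preliminaries.** Let $I=[-1,1]$ and $0<\alpha,\beta\le1$. The following conditions are in force throughout.

(A) The density $f$ is bounded on $R$. On some neighborhood of $I$ it is positive and satisfies a uniform Lipschitz condition of order $\alpha$.

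(B) The function $G$ is non-negative and bounded, satisfies a uniform Lipschitz condition of order $\beta$ on $R^2$, and

$$\int G(x,v)\,dv=1\ \text{ for all }x,\qquad \sup_x\int|v|\,G(x,v)\,dv<\infty.\tag{2.1}$$

(C) $\tau^\gamma=o(n)$ and $n=o(\tau^\delta)$, where $1<\gamma<\delta\le1+2\alpha$.

These are the hypotheses of Theorem 3.1 of [10], except that the second part of (2.1) replaces the stronger requirement that $\sup_x\int_{|v|\ge t}|v|G(x,v)\,dv\to0$ as $t\to\infty$.

We always take $n$ to be large. The letter $C$ denotes constants, not always the same, which depend only on the data in (A)–(C), and all order symbols are uniform in the points of $I$ involved. Put

$$\ell=(2\log\tau)^{1/2},\qquad \rho=\min(\alpha,\beta).$$

Thus $e^{\ell^2/2}=\tau$. By (C), $\log n\le C\ell^2$, and every power of $\ell$ is of smaller order than every positive power of $\tau$ or of $n/\tau$. For $x\in I$ let

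$$s(x)=\|G_x\|_2\,f(x)^{1/2},\qquad g_x(u)=G(x,\tau(x-u))/s(x).$$

For a function $g$ on $R$ we abbreviate $Eg(X_1)$ to $Eg$.

LEMMA 2.1. *The function $s$ is bounded away from zero on $I$, and for distinct $x,y\in I$*

$$0\le g_x\le C,\qquad \tau Eg_x\le C,\tag{2.2a}$$

$$Ef_n(x)=f(x)+O(\tau^{-\alpha}),\qquad \tau Eg_x^2=1+O(\tau^{-\alpha}),\tag{2.2b}$$

$$\tau E(g_xg_y)\le C/(\tau|x-y|),\tag{2.2c}$$

$$\|g_x-g_y\|_\infty\le C(\tau|x-y|)^\rho.\tag{2.2d}$$

PROOF. By (2.1) there is an $A$ such that $\int_{-A}^AG_x\ge\frac12$ for every $x$. Schwarz's inequality gives $\|G_x\|_2^2\ge1/(8A)$, so $s$ is bounded away from zero.

Since $f$ is bounded, the inequality $|f(x-w)-f(x)|\le C|w|^\alpha$ holds for $x\in I$ and all real $w$. For $p=1,2$ we have $|v|^\alpha G_x(v)^p\le C(1+|v|)G_x(v)$, and so by (2.1)

$$\tau\int G(x,\tau(x-u))^pf(u)\,du=\int G_x(v)^pf(x-v/\tau)\,dv=f(x)\|G_x\|_p^p+O(\tau^{-\alpha}).$$

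This proves (2.2a) and (2.2b). Next, the triangle inequality and (2.2a) give

$$\tau|x-y|\,g_x(u)g_y(u)\le C\tau|x-u|\,g_x(u)+C\tau|y-u|\,g_y(u).$$

Multiply by $\tau f(u)$ and integrate. By the same substitution and (2.1), each term on the right contributes at most $C$, which proves (2.2c).

Finally,

$$\big|\,\|G_x\|_2^2-\|G_y\|_2^2\,\big|\le\|G_x-G_y\|_\infty\|G_x+G_y\|_1\le C|x-y|^\beta.$$

Hence $s^2$, and with it $1/s$, is Lipschitz of order $\rho$ on $I$. It follows that $\|g_x-g_y\|_\infty\le C(\tau|x-y|)^\beta+C|x-y|^\rho$. This gives (2.2d) when $\tau|x-y|\le1$, and otherwise (2.2d) follows from (2.2a). QED

The process to be studied is

$$Z(x)=(n/\tau)^{1/2}\,\frac{f_n(x)-Ef_n(x)}{s(x)}=(\tau/n)^{1/2}\sum_{i=1}^n\big(g_x(X_i)-Eg_x\big),\qquad x\in I.\tag{2.3}$$

Its paths are continuous by (2.2d). All that we need to know about its distribution is contained in the next lemma, whose three parts are special cases of the expansion in Section 4.

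LEMMA 2.2. *As $n\to\infty$, uniformly in $x,y\in I$ and $|t|\le\ell$,*

(i) $E\exp(tZ(x))\sim e^{t^2/2}$;

(ii) $E\exp(tZ(x)+tZ(y))\sim e^{t^2}$, *provided that* $|x-y|\ge\ell^3/\tau$;

(iii) $E\exp(\ell^3(Z(x)-Z(y)))\le C$, *provided that* $\|g_x-g_y\|_\infty\le\ell^{-6}$.

**3. Convergence in probability.**

THEOREM 3.1. *Under* (A), (B), *and* (C), *the sequence $M_n-(2\log\tau)^{1/2}$ is bounded in probability. In particular,* (1.2) *holds.*

PROOF. By Lemma 2.1 and (C), $M_n$ differs from $\max_I|Z|$ by at most $C(n/\tau^{1+2\alpha})^{1/2}=o(1)$. The theorem therefore follows from the two assertions

$$\liminf_{n\to\infty}P\big(\max_IZ\ge\ell-2d-1\big)\ge(1-4e^{-d})^2\quad\text{for each fixed }d\ge2,\tag{3.1a}$$

$$P\big(\max_I|Z|>\ell+3\big)\to0.\tag{3.1b}$$

To prove (3.1a), let $\lambda=\ell-d-1$, and let $N$ be the integer part of $\tau/\ell^3$. For $j=1,\dots,N$ put

$$Z_j=Z(j\ell^3/\tau),\qquad L_j=\exp(\lambda Z_j-\lambda^2/2),\qquad Y_j=L_j\,\mathbf 1\{|Z_j-\lambda|\le d\},$$

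and let $Y=\sum_jY_j$. If $Y>0$, then some $Z_j$ is at least $\lambda-d=\ell-2d-1$. We estimate the first two moments of $Y$.

By Lemma 2.2(i) with $t=\lambda$ and $t=\lambda\pm1$, we have $EL_j\to1$ and $E(L_je^{\pm(Z_j-\lambda)})\to e^{1/2}$, uniformly in $j$. Since

$$Y_j\ge L_j\big(1-e^{-d}e^{Z_j-\lambda}-e^{-d}e^{-(Z_j-\lambda)}\big)$$

and $2e^{1/2}<4$, it follows that for large $n$

$$EY\ge(1-4e^{-d})N.\tag{3.2}$$

The indicator also ensures that

$$Y_j\le\exp(\lambda^2/2+\lambda d)\le\exp((\lambda+d)^2/2)=\tau e^{1/2-\ell}=o(N).$$

For $j\ne k$ we discard the indicators, and Lemma 2.2(ii) gives $E(Y_jY_k)\le E(L_jL_k)=1+o(1)$ uniformly. Consequently

$$EY^2\le o(N)\sum_jEL_j+\sum_{j\ne k}E(L_jL_k)=(1+o(1))N^2.\tag{3.3}$$

By Schwarz's inequality $P(Y>0)\ge(EY)^2/EY^2$, so (3.2) and (3.3) yield (3.1a).

To prove (3.1b), let $0<\eta\le1$. By (2.2d) there is an equally spaced set $T(\eta)\subset I$, with at most $C\tau\eta^{-1/\rho}$ points, such that every $x\in I$ has a $y\in T(\eta)$ with $\|g_x-g_y\|_\infty\le\eta$. We use two such sets. Given $x\in I$, choose $y\in T(1/n)$ with $\|g_x-g_y\|_\infty\le1/n$, and then $z\in T(\ell^{-6})$ with $\|g_y-g_z\|_\infty\le\ell^{-6}$. Then

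$$|Z(x)|\le|Z(x)-Z(y)|+|Z(y)-Z(z)|+|Z(z)|.\tag{3.4}$$

By (2.3), the first term on the right is at most $2(\tau/n)^{1/2}\le1$ for every sample.

At most $n^C$ pairs $(y,z)$ can occur in the second term. By Markov's inequality and Lemma 2.2(iii), applied with the two points in either order, the probability that $|Z(y)-Z(z)|>1$ for one of these pairs is at most

$$Cn^Ce^{-\ell^3}\le C\exp(C\ell^2-\ell^3)\to0.$$

By Markov's inequality and Lemma 2.2(i) with $t=\pm\ell$, the probability that $|Z(z)|>\ell+1$ for some $z\in T(\ell^{-6})$ is at most

$$C\tau\ell^{6/\rho}\exp\big(\ell^2/2-\ell(\ell+1)\big)=C\ell^{6/\rho}e^{-\ell}\to0.$$

Outside these two events, (3.4) gives $|Z(x)|\le\ell+3$ for all $x\in I$. QED

We remark that the indicator in $Y_j$ does two jobs. It makes $Y>0$ imply a large maximum, and it controls the diagonal terms of (3.3). It is not needed in the off-diagonal terms, and this is why no bivariate limit theorem is required.

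**4. Exponential moments.** It remains to prove Lemma 2.2. Only Lemma 2.1 and condition (C) are used.

LEMMA 4.1. *As $n\to\infty$, uniformly in $x,y\in I$ and $|a|,|b|\le\ell^3$,*

$$\log E\exp(aZ(x)+bZ(y))=\tfrac12\tau E(ag_x+bg_y)^2+o(1).\tag{4.1}$$

PROOF. Let $\xi=(\tau/n)^{1/2}(ag_x(X_1)+bg_y(X_1))$ and $\epsilon=\ell^3(\tau/n)^{1/2}$, so that $\epsilon\to0$. By (2.2a), $|\xi|\le C\epsilon$ and $E|\xi|^k\le C\epsilon^k/\tau$ for $k=1,2,3$. Therefore

$$Ee^\xi-1=E\xi+\tfrac12E\xi^2+O(\epsilon^3/\tau)=O(\epsilon/\tau).$$

By (2.3) and independence, the left side of (4.1) is $n(\log Ee^\xi-E\xi)$. Since $\log(1+w)=w+O(w^2)$ as $w\to0$, this equals

$$\tfrac12nE\xi^2+O(n\epsilon^3/\tau)+O(n\epsilon^2/\tau^2)=\tfrac12\tau E(ag_x+bg_y)^2+O\big(\ell^9(\tau/n)^{1/2}\big)+O(\ell^6/\tau).$$

Both error terms tend to zero by (C). QED

Part (i) of Lemma 2.2 is the case $a=t$, $b=0$. By (2.2b), the main term of (4.1) is then $t^2/2+O(\ell^2\tau^{-\alpha})=t^2/2+o(1)$.

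Part (ii) is the case $a=b=t$. By (2.2b) and (2.2c), the main term is $t^2(1+O(\tau^{-\alpha})+O(\ell^{-3}))=t^2+o(1)$.

Part (iii) is the case $a=-b=\ell^3$. By (2.2a), the main term is at most $\ell^6\|g_x-g_y\|_\infty\,\tau E(g_x+g_y)\le C$. This completes the proof of Lemma 2.2, and with it the proof of Theorem 3.1.
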